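# The price of a hidden battery in networked estimation with general memoryless sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler with an energy-harvesting battery of capacity $B$ forwards at most one of $N$ sensor readings per slot to estimators that do not see the battery. For independent, symmetric and unimodal sources, this team problem was solved by showing that the estimators have no use for the battery level. We remove these three assumptions. The readings are i.i.d. in time with any positive, smooth and rapidly decaying joint density, and we study the optimal long-run average cost in the energy-limited regime as $B\to\infty$. If the best one-slot estimate can be chosen smoothly in the price of energy, the optimal cost is $J_\infty+\Gamma B^{-2}+O(B^{-8/3})$, with the same explicit $\Gamma$ whether or not the battery is revealed. If in addition no constant estimate attains $\Gamma$, hiding the battery costs exactly $\Theta(B^{-8/3})$. If two estimates are time-shared, the excess over $J_\infty$ is exponentially small with a revealed battery and $\Theta(B^{-4})$ with a hidden one. For Gaussian mixtures, the smooth and time-sharing cases cover all but countably many harvest rates. The upper bounds use explicit signaling strategies, and the lower bounds hold for all strategies.

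## I. Introduction

When sensors share a channel and an energy supply, a scheduler must decide which reading deserves a transmission, and each estimator must decide what to output when nothing arrives. Each decision determines the best choice for the other. The result is a non-convex team problem with a nonclassical information structure.

Vasconcelos, Gagrani, Nayyar and Mitra [1] solved this problem for memoryless sources that are independent, symmetric and unimodal. They gave the estimators the battery level and all past packets, solved the resulting centralized problem, and observed that its solution ignores the added information.

Without their assumptions the last step breaks down. The best estimate after a silence depends on the transmission threshold, and the threshold depends on the battery. The estimators now need a quantity they cannot see, and they have no observations in common. The scheduler can inform them only through its choice of readings to forward. We determine, for large batteries, how much this costs and how it should be done.

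### A. Related literature

Jointly optimal strategies for one sensor were found in [2], [3], [4] under symmetry and unimodality. In the energy-harvesting model of [4], each packet also carries the battery level. In [1], and here, a packet contains only a reading. Correlated sources are listed as an open problem in [1]. For a single slot, person-by-person optimal solutions for Gaussian pairs appear in [5], and local optimization for general distributions in [6]. We know of no earlier matching bounds for the sequential problem of [1] when its relaxation is not tight.

For centralized control of a buffer or battery, losses of order $B^{-2}$ up to logarithms are classical [7], [8]. Our $B^{-2}$ term is a calculation of that type, and it uses the cotangent drift of Brownian motion conditioned to stay in an interval [9]. It serves as a benchmark. Our subject is the additional cost of decentralization.

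Bounding the cost of a signaling team by comparing the information its actions can carry with the information needed for estimation is an idea from work on Witsenhausen's counterexample [10], [11], [12]. We apply it to a dynamic problem with discrete actions.

### B. Contributions

Under the assumptions stated in Sections II and III:

- We show that the relaxation of [1] is exact through order $B^{-2}$ at every regular or time-sharing harvest rate (Definition 1).
- We find the exact order of its error, $B^{-8/3}$ or $B^{-4}$, except at regular rates where a constant estimate already comes within $B^{-3+o(1)}$ of the relaxation.
- We construct strategies attaining these orders, and prove converses that allow each estimator to know all past readings and decisions.

### C. Organization

Sections II and III contain the model and the main result. Section IV decomposes the cost, and Section V proves the converses. Sections VI and VII construct the strategies. Section VIII gives examples and Section IX concludes.

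### D. Notation

We write $\mathbb I(\cdot)$ for an indicator and $\langle \phi_t\rangle=T^{-1}\sum_{t=1}^T\mathbb E[\phi_t]$ for a time average. The term $o_T(1)$ vanishes as $T\to\infty$ with $B$ fixed. Positive constants $a$ and $C$ may change from line to line. They depend on the source, the harvest law, the communication cost and an exponent $\eta$, but not on $B$, $T$ or the strategy. The capacity $B$ is always sufficiently large. Entropy and mutual information, in nats, are $\mathsf H$ and $\mathsf I$.

## II. Problem statement

### A. Basic definitions

There are $N\ge1$ sensor-estimator pairs. Sensor $i$ reads $X^i_t\in\mathbb R^{n_i}$, and $X_t=(X^1_t,\dots,X^N_t)\in\mathbb R^n$. The scheduler harvests $Z_t$ energy units in slot $t$.

**Assumption 1.** The $X_t$ are i.i.d. with a smooth density $f>0$ on $\mathbb R^n$, and $f$ and all its derivatives decay faster than any power. The $Z_t$ are i.i.d. on $\{0,\dots,\bar z\}$ with mean $\rho\in(0,1)$, and are independent of the readings.

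The sensors may be arbitrarily correlated. Since $\rho$ is not an integer, $\operatorname{Var}Z_t>0$.

The decision $U_t\in\{0,\dots,N\}$ names the forwarded sensor, with $0$ for none. Put $A_t=\mathbb I(U_t\ne0)$. The battery starts at $E_1=B$ and obeys
$$E_{t+1}=E_t-A_t+Z_t-\Omega_t,\qquad \Omega_t=(E_t-A_t+Z_t-B)_+ ,\tag{1}$$
where $\Omega_t$ is the overflow. We require $A_t=0$ when $E_t=0$. Estimator $i$ observes $Y^i_t=X^i_t$ if $U_t=i$, and $Y^i_t=\varnothing$ otherwise.

### B. Information and strategies

The scheduler chooses $U_t$ as a measurable function of $(X_{1:t},E_{1:t},Y_{1:t-1})$. An estimator that receives a reading loses nothing by outputting it. Its strategy is therefore described by the *silent estimate* $\theta^i_t$ that it outputs when $Y^i_t=\varnothing$. We compare three classes:

1. *Original:* $\theta^i_t$ is a function of $Y^i_{1:t-1}$.
2. *Expanded,* as in [1]: $\theta^i_t$ is a function of $(E_{1:t},Y_{1:t-1})$.
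3. *Constant:* $\theta^i_t$ is a fixed vector, as in the solution of [1].

Let $\mathcal F_t=\sigma(X_{1:t},Z_{1:t})$ and $\mathcal C_t=\sigma(X_{1:t},U_{1:t})$. The vector $\theta_t$ is $\mathcal F_{t-1}$-measurable in every class. In the original class it is $\mathcal C_{t-1}$-measurable.

### C. Cost

Let $y^i_t=\|X^i_t-\theta^i_t\|^2$ and let $c\ge0$ be the cost of a transmission. Define
$$J_T=\Big\langle\sum_{i\ne U_t}y^i_t+cA_t\Big\rangle .$$

**Problem 1.** Find $J(B)$, the infimum of $\limsup_T J_T$ over the original class.

The infima over the other two classes satisfy $J^{\rm exp}(B)\le J(B)\le J^{\rm const}(B)$.

### D. Signaling

The following heuristic explains the exponents and is not used in the proofs. Moving a threshold by $\delta$ changes a fraction of order $\delta$ of the decisions, each at a cost of order $\delta$. The scheduler can thus send about $\delta$ nats per slot at cost $\delta^2$. At that rate a random walk can be tracked with mean squared error $1/\delta$.

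If the best estimate moves by $B^{-2}$ per unit of stored energy, the total loss is $\delta^2+B^{-4}/\delta$, with minimum of order $B^{-8/3}$. If it suffices to know the battery to within a fraction of $B$, then $\delta=B^{-2}$ and the loss is $B^{-4}$.

## III. Main result

Consider one slot with silent estimate $\theta$ and transmission price $\lambda$. Write $y^i=\|X^i-\theta^i\|^2$, $y^{\max}=\max_iy^i$, and let $i^*$ be the smallest maximizing index. Action $u$ costs $q_u(\theta,\lambda)=\sum_{i\ne u}y^i+\lambda\mathbb I(u\neq0)$. The best action forwards $i^*$ exactly when $y^{\max}>\lambda$. We call this the *threshold rule at $\lambda$*. Its cost is
$$L(\theta,\lambda)=\mathbb E\Big[\sum_iy^i-(y^{\max}-\lambda)_+\Big].$$
Its transmission probability is $p=\partial_\lambda L=\mathbb P(y^{\max}>\lambda)$, and $k=-\partial_\lambda p$ is the density of $y^{\max}$ at $\lambda$.

Let $\psi(\lambda)=\inf_\theta L(\theta,\lambda)$, with set of minimizers $\mathbb M(\lambda)$. By Lemma 1 below, $\psi$ is strictly concave and $\mathbb M(\lambda)$ is nonempty and compact for $\lambda>0$. Let $\lambda^*$ maximize $\psi(\lambda)-\rho\lambda$ over $\lambda\ge0$, and put
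$$J_\infty=\psi(\lambda^*)-(\lambda^*-c)\rho,\qquad \sigma^2=\operatorname{Var}Z_t+\rho(1-\rho).$$

**Assumption 2 (energy-limited regime).** $\lambda^*>c$.

This always holds when $c=0$, because $p(\theta,\lambda)\ge1-C\lambda^{n/2}$ for all $\theta$.

**Definition 1.** The rate $\rho$ is *regular* if there is a $C^2$ map $\vartheta$ with $\vartheta(\lambda)\in\mathbb M(\lambda)$ for all $\lambda$ near $\lambda^*$. It is *time-sharing* if $\mathbb M(\lambda^*)$ contains points $\theta_\pm$ whose rates $p_\pm=p(\theta_\pm,\lambda^*)$ satisfy $p_-<\rho<p_+$.

At a regular rate, $\psi'(\lambda)=p(\vartheta(\lambda),\lambda)$. Hence $\psi$ is $C^3$ near $\lambda^*$ and $\psi'(\lambda^*)=\rho$. Define
$$\kappa=-\psi''(\lambda^*),\qquad \kappa_0=\max_{\theta\in\mathbb M(\lambda^*)}k(\theta,\lambda^*),\qquad \Gamma=\frac{\pi^2\sigma^4}{2\kappa},\qquad\Gamma_0=\frac{\pi^2\sigma^4}{2\kappa_0}.$$
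For $\theta\in\mathbb M(\lambda^*)$, the function $L(\theta,\cdot)-\psi$ is minimized at $\lambda^*$. So $p(\theta,\lambda^*)=\rho$ and $\kappa_0\le\kappa$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, fix $\eta\in(0,1)$, and let $B\to\infty$.*

*(i) If $\rho$ is regular, then*
$$\begin{aligned}J^{\rm exp}(B)&=J_\infty+\Gamma B^{-2}+O(B^{\eta-3}),\\ J(B)&=J_\infty+\Gamma B^{-2}+O(B^{-8/3}),\\ J^{\rm const}(B)&=J_\infty+\Gamma_0B^{-2}+o(B^{-2}).\end{aligned}$$

*(ii) If $\rho$ is regular and $\kappa_0=\kappa$, then $J^{\rm const}(B)-J^{\rm exp}(B)=O(B^{\eta-3})$.*

*(iii) If $\rho$ is regular and $\kappa_0<\kappa$, then*
$$J(B)-J^{\rm exp}(B)=\Theta(B^{-8/3}).$$

*(iv) If $\rho$ is time-sharing, then $0\le J^{\rm exp}(B)-J_\infty\le Ce^{-aB}$, whereas*
$$J(B)-J_\infty=\Theta(B^{-4}).$$

*The statements about $J(B)$ remain true if every estimator is told all past readings and decisions.*

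**Proposition 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $f$ is a finite mixture of nondegenerate Gaussian densities, every rate outside a countable set is regular or time-sharing.*

*(ii) If $\rho$ is regular and $\nabla_\theta p(\theta,\lambda^*)\ne0$ for all $\theta\in\mathbb M(\lambda^*)$, then $\kappa_0<\kappa$.*

Proposition 1 is proved in Appendix C.

## IV. Decomposition of the cost

We first record properties of the one-slot problem. Let $\varsigma^i\in\{+,-\}$ be the sign of the first coordinate of $X^i-\theta^i$. Let $\gamma(\theta,\lambda)$ be the difference between the second smallest and the smallest of $q_0,\dots,q_N$.

**Lemma 1.** *On $\mathbb R^n\times(0,\infty)$, $L$ is smooth and $k>0$. For a Gaussian mixture, $L$ is real analytic there. The function $\psi$ is strictly concave. For each compact interval $\Lambda\subset(0,\infty)$ there is a closed cube $\mathbb K$ such that, for $\lambda\in\Lambda$:*

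*(a) $L(\theta,\lambda)\ge\psi(\lambda)+a$ for $\theta\notin\mathbb K$.*

*(b) $\mathbb P(\gamma(\theta,\lambda)\le s)\le Cs$ for $\theta\in\mathbb K$ and $s>0$.*

*(c) $a|I|\le\mathbb P(i^*=i,\ \varsigma^i=\varsigma,\ y^i\in I)\le C|I|$ for $\theta\in\mathbb K$, every $i$, every sign $\varsigma$ and every interval $I\subset\Lambda$.*

The proof is in Appendix B. From now on $\Lambda=[\lambda^*/2,2\lambda^*]$.

### A. Prices and losses

Let $\mu$ be continuous on $[-1,B+\bar z]$ with $|\mu|\le(\lambda^*-c)/2$, and put $V(e)=-\int_0^e(\lambda^*-c+\mu)$. For $e\in[0,B]$ define
$$\lambda(e)=c+\mathbb E[V(e-1+Z)-V(e+Z)]=\lambda^*+\mathbb E\int_{e+Z-1}^{e+Z}\mu,\tag{2}$$
$$g(e)=\psi(\lambda(e))+\mathbb E\,V(e+Z)-V(e).$$
With $\lambda_t=\lambda(E_t)$, the losses of the estimators and of the scheduler are the nonnegative variables
$$m_t=L(\theta_t,\lambda_t)-\psi(\lambda_t),\qquad r_t=\mathbb E\big[q_{U_t}(\theta_t,\lambda_t)-\min_uq_u(\theta_t,\lambda_t)\,\big|\,\mathcal F_{t-1}\big].$$

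**Lemma 2.** *For every strategy with $\mathcal F_{t-1}$-measurable $\theta_t$,*
$$J_T=\langle g(E_t)+m_t+r_t+\chi_t\Omega_t\rangle+o_T(1),\qquad a\le\chi_t\le C.\tag{3}$$
*If $\mu=0$, then $\lambda_t=\lambda^*$ and $g=J_\infty$.*

*Proof.* Averaging over $Z_t$ and using (2) turns $cA_t+V(E_t-A_t+Z_t)$ into $\lambda_tA_t+\mathbb E[V(E_t+Z_t)\mid E_t]$. Therefore
$$\mathbb E\Big[\sum_{i\ne U_t}y^i_t+cA_t+V(E_t-A_t+Z_t)-V(E_t)\,\Big|\,\mathcal F_{t-1}\Big]=g(E_t)+m_t+r_t .$$
Since $a\le -V'\le C$, we have $V(E_t-A_t+Z_t)=V(E_{t+1})-\chi_t\Omega_t$. Sum over $t$. ∎

### B. The price function at a regular rate

Let $b$ be a large constant. It is fixed in each proof before $B$ is taken large, and until then $a$ and $C$ do not depend on it. Put
$$\omega=\frac{\pi}{B+2b},\qquad d(e)=\frac{\sin(\omega(e+b))}{\omega},\qquad W=\frac{d^{\eta-1}}{1-\eta},\qquad \mathcal GW=\sigma^2\frac{d'}dW'+\frac{\sigma^2}2W''.$$
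On $[-1,B+\bar z]$ we have $d\ge b/3$ and $|d^{(j)}|\le d^{1-j}$. Thus $d$ changes by a bounded factor in one slot, and each differentiation below lowers the order in $d$ by one. For $s\in\{0,1\}$ let
$$\mu_s=\frac{\sigma^2}{\kappa}\frac{d'}{d}+sW'.$$

**Lemma 3.** *Let $\rho$ be regular, $b$ large and $\mu=\mu_s$. On $[0,B]$:*

*(a) $\mathcal GW\le-a\,d^{\eta-3}+CB^{\eta-3}$.*

*(b) $\lambda=\lambda^*+\mu_s+O(d^{-2})$, $\ -Cd^{-2}\le\lambda'\le-aB^{-2}$, and $|\lambda''|\le Cd^{-3}$.*

*(c) If $s=0$, then $g\le J_\infty+\Gamma B^{-2}+Cd^{-3}$. If $s=1$, then $g\ge J_\infty+\Gamma B^{-2}-CB^{\eta-3}$.*

*Proof.* The identities $d'^2=1-\omega^2d^2$ and $d''=-\omega^2d$ give $(d'/d)'=-d^{-2}$ and
$$\mathcal GW=\tfrac{\sigma^2}2\big[-\eta\, d^{\eta-3}+(1+\eta)\omega^2d^{\eta-1}\big].$$
The positive term in brackets is at most $\frac\eta2d^{\eta-3}$ when $(\omega d)^2\le\eta/4$, and at most $C\omega^{3-\eta}$ otherwise. This proves (a). Part (b) follows from (2) and $\mu_s'=-(\sigma^2/\kappa)d^{-2}+O(d^{\eta-3})$.

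For (c), Taylor expansion gives
$$\lambda(e)-\lambda^*=\mu+(\rho-\tfrac12)\mu'+O(d^{-3}),$$
$$\mathbb E\,V(e+Z)-V(e)=-\rho(\lambda^*-c+\mu)-\tfrac12\mathbb E[Z^2]\mu'+O(d^{-3}).$$
Expanding $\psi$ at $\lambda^*$ and then substituting $\mu_s$,
$$\begin{aligned}g&=J_\infty-\tfrac\kappa2\mu^2-\tfrac{\sigma^2}2\mu'+O(d^{-3})\\&=J_\infty+\frac{\Gamma}{(B+2b)^2}-s\,\mathcal GW-s\tfrac\kappa2W'^2+O(d^{-3}).\end{aligned}$$
This settles $s=0$. For $s=1$, the terms $W'^2\le d^{2\eta-4}$ and $O(d^{-3})$ are absorbed by the term $a\,d^{\eta-3}$ from (a) when $b$ is large. ∎

With $\mu=\mu_1$, Lemmas 2 and 3 show that every strategy, in any class, satisfies
$$J_T\ge J_\infty+\Gamma B^{-2}-CB^{\eta-3}+a\langle m_t+r_t+\Omega_t\rangle-o_T(1).\tag{4}$$

## V. The information carried by a schedule

A nearly optimal schedule is nearly predictable from the readings, so it says little about the harvest. The next lemma makes this precise. It does not require regularity.

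**Lemma 4.** *Take any $\mu$ as in Lemma 2. Suppose that $\theta_t$, $\hat\lambda_t\in\Lambda$ and $\hat e_t\in\mathbb R$ are $\mathcal C_{t-1}$-measurable. Suppose that $0<\varepsilon\le1\le v$ and that, for all large $T$,*
$$\langle m_t+r_t+\Omega_t+(\hat\lambda_t-\lambda_t)^2\rangle\le\varepsilon,\qquad\langle(\hat e_t-E_t)^2\rangle\le v .$$
*Then $v\sqrt\varepsilon\ge a$.*

*Proof.* We bound $\mathsf I_T=\mathsf I(Z_{1:T};X_{1:T},U_{1:T})$ from both sides.

*Upper bound.* Fix $t$. Let $\hat q_u$ and $\bar q_u$ be the excess of action $u$ over the best action, at the prices $\hat\lambda_t$ and $\lambda_t$ respectively. Put $\gamma_t=\gamma(\theta_t,\hat\lambda_t)$ and $\delta_t=|\hat\lambda_t-\lambda_t|$.

We have $\hat q_u\le\bar q_u+\delta_t$, and $\hat q_u$ is either zero or at least $\gamma_t$. It follows that
$$\hat q_u\le2\bar q_u+\delta_t\,\mathbb I(\gamma_t\le2\delta_t).$$
Since $X_t$ is independent of $\mathcal F_{t-1}$, Lemma 1(b) gives, on $\{\theta_t\in\mathbb K\}$,
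$$\mathbb E[\hat q_{U_t}\mid\mathcal F_{t-1}]\le2r_t+C\delta_t^2,\qquad\mathbb E[e^{-\gamma_t/\sqrt\varepsilon}\mid\mathcal F_{t-1}]\le C\sqrt\varepsilon .$$

Predict $U_t$ by the distribution $Q(u)\propto e^{-\hat q_u/\sqrt\varepsilon}$ if $\theta_t\in\mathbb K$, and by the uniform distribution otherwise. This prediction depends only on $\mathcal C_{t-1}$ and $X_t$. In the first case,
$$-\log Q(u)\le\hat q_u/\sqrt\varepsilon+Ne^{-\gamma_t/\sqrt\varepsilon}.$$
In the second case, $m_t\ge a$ by Lemma 1(a). Hence
$$\mathsf H(U_t\mid\mathcal C_{t-1},X_t)\le\mathbb E[-\log Q(U_t)]\le C\,\mathbb E\Big[\frac{r_t+\delta_t^2}{\sqrt\varepsilon}+\sqrt\varepsilon+m_t\Big].$$
The reading $X_t$ is independent of $(Z_{1:T},\mathcal C_{t-1})$. The chain rule now yields
$$\mathsf I_T\le\sum_t\mathsf H(U_t\mid\mathcal C_{t-1},X_t)\le CT\sqrt\varepsilon.\tag{5}$$

*Lower bound.* Let $h=\lceil C_0v\rceil$ and $S_t=Z_t+\dots+Z_{t+h-1}$. By the Berry–Esseen theorem, the constant $C_0$ can be chosen so that
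$$\sup_x\mathbb P(|S_t-x|\le8\sqrt v)\le\tfrac1{16}.\tag{6}$$
If $h\varepsilon>1/8$, then $v\sqrt\varepsilon\ge v\varepsilon\ge a$. So assume $h\varepsilon\le1/8$.

For $t\le T-h$, estimate $S_t$ by the $\mathcal C_T$-measurable variable
$$\hat S_t=\hat e_{t+h}-\hat e_t+A_t+\dots+A_{t+h-1},$$
and let $P_t=\mathbb P(|S_t-\hat S_t|\le8\sqrt v)$. By (1), this event can fail only if the window contains an overflow or one of the two battery estimates errs by more than $4\sqrt v$. Markov's inequality gives
$$\sum_t(1-P_t)\le h\varepsilon T+2T/16\le T/4.$$

Under the product of the laws of $S_t$ and $\hat S_t$, the same event has probability at most $1/16$, by (6). Data processing for relative entropy gives $\mathsf I(S_t;\mathcal C_T)\ge P_t\log16-\log2$. For $T\ge4h$, these bounds sum to at least $T\log2$.

The sums $S_t$ with $t$ in one residue class modulo $h$ are independent functions of $Z_{1:T}$. Their mutual informations with $\mathcal C_T$ therefore total at most $\mathsf I_T$. Thus $h\,\mathsf I_T\ge T\log2$. Combine this with (5). ∎

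**Lemma 5.** *Consider a strategy with $\mathcal C_{t-1}$-measurable $\theta_t$ and cost $\bar J=\limsup_TJ_T$. Then $\bar J\ge J_\infty+aB^{-4}$. If $\rho$ is regular and $\kappa_0<\kappa$, then*
$$\bar J\ge J_\infty+\Gamma B^{-2}+aB^{-8/3}.$$

*Proof.* In both parts there is nothing to prove if the $\varepsilon$ chosen below exceeds 1.

For the first claim take $\mu=0$, $\hat\lambda_t=\lambda^*$, $\hat e_t=0$ and $v=B^2$. By (3), Lemma 4 applies with $\varepsilon=C(\bar J-J_\infty)+B^{-5}$. It gives $\varepsilon\ge aB^{-4}$.

For the second claim we show that a good silent estimate reveals the price. On the compact set $\mathbb M(\lambda^*)\times\{\lambda^*\}$,
$$\partial^2_\lambda(L-\psi)=\kappa-k\ge\kappa-\kappa_0>0.$$
So there are an open set $\mathbb U\supset\mathbb M(\lambda^*)$ and a closed interval $\Lambda_0\subset\Lambda$ around $\lambda^*$ with $\partial_\lambda^2(L-\psi)\ge a$ on $\mathbb U\times\Lambda_0$. By compactness and Lemma 1(a), we may shrink $\Lambda_0$ so that $L-\psi\ge a$ on $\mathbb U^c\times\Lambda_0$.

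Take $\mu=\mu_1$ with $\eta=1/4$, and $b$ so large that $\lambda(\cdot)$ has values in $\Lambda_0$. If $\theta_t\in\mathbb U$, let $\hat\lambda_t$ minimize $L(\theta_t,\cdot)-\psi$ over $\Lambda_0$. Otherwise let $\hat\lambda_t=\lambda^*$. Strong convexity and $L-\psi\ge0$ give
$$(\hat\lambda_t-\lambda_t)^2\le Cm_t.$$
Let $\hat e_t\in[0,B]$ minimize $|\lambda(e)-\hat\lambda_t|$. Since $\lambda'\le-aB^{-2}$,
$$(\hat e_t-E_t)^2\le CB^4m_t .$$

By (4), Lemma 4 applies with
$$\varepsilon=C\big(\bar J-J_\infty-\Gamma B^{-2}+C'B^{-11/4}\big),\qquad v=CB^4\varepsilon,$$
where $C'$ is large enough that $\varepsilon\ge B^{-11/4}$. We obtain $B^4\varepsilon^{3/2}\ge a$, that is, $\varepsilon\ge aB^{-8/3}$. The claim follows because $11/4>8/3$. ∎

## VI. A strategy for regular rates

Take $\mu=\mu_0$. Estimator $i$ keeps a number $\hat\lambda^i_t$, initially $\lambda^*$, and uses $\theta^i_t=\vartheta^i(\hat\lambda^i_t)$. The scheduler can reproduce these numbers.

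**Scheduler.** If $E_t\ge1$, take $i=i^*$ and forward $X^i_t$ when
$$y^i_t>\begin{cases}\lambda_t&\text{if }\varsigma^i_t=+,\\ 2\hat\lambda^i_t-\lambda_t&\text{if }\varsigma^i_t=-.\end{cases}$$

**Estimator $i$.** On receiving a reading with $y^i_t<\hat\lambda^i_t$, set
$$\hat\lambda^i_{t+1}=\begin{cases}y^i_t&\text{if }\varsigma^i_t=+,\\ 2\hat\lambda^i_t-y^i_t&\text{if }\varsigma^i_t=-.\end{cases}$$
Otherwise keep $\hat\lambda^i_{t+1}=\hat\lambda^i_t$.

An unexpectedly small reading thus carries a correction, and its sign gives the direction. The estimators need to know neither $B$ nor the function $\lambda(\cdot)$.

Put $D^i_t=\hat\lambda^i_t-\lambda_t$ and $\Delta_t=\max_i|D^i_t|$. Checking the two signs shows that each update moves $\hat\lambda^i$ toward $\lambda_t$ without passing it. In particular $\Delta_t\le C/b$. By Lemma 1(c), when $E_t\ge1$ an update has conditional probability at most $C|D^i_t|$. An update that at least halves the distance to $\lambda_t$ has conditional probability at least $a|D^i_t|$.

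**Lemma 6.** *Let $\rho$ be regular and $b$ large. This strategy has average cost at most $J_\infty+\Gamma B^{-2}+O(B^{-8/3})$. The expanded strategy obtained by setting $\hat\lambda^i_t=\lambda_t$ has average cost at most $J_\infty+\Gamma B^{-2}+O(B^{\eta-3})$.*

*Proof.* Write $d_t=d(E_t)$, $\xi_t=Z_t-A_t$ and
$$S=\langle d_t^{\eta-3}\rangle+b^{\eta-2}\langle\mathbb I(E_t=0)+\Omega_t\rangle .$$
All drifts are conditional on $\mathcal F_{t-1}$. The expanded strategy is the case $\Delta_t=0$.

*Step 1: cost.* We have $\|\theta_t-\vartheta(\lambda_t)\|\le C\Delta_t$, and $\nabla_\theta L$ vanishes at minimizers. Hence $m_t\le C\Delta_t^2$.

If $E_t\ge1$, the scheduler departs from the threshold rule at $\lambda_t$ only when $|y_t^{\max}-\lambda_t|\le2\Delta_t$. Hence $r_t\le C\Delta_t^2$. If $E_t=0$, then $r_t\le C$. Lemmas 2 and 3 give
$$J_T\le J_\infty+\Gamma B^{-2}+Cb^2S+C\langle\Delta_t^2\rangle+o_T(1).\tag{7}$$

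*Step 2: battery.* If $E_t\ge1$, the transmission probability is
$$\psi'(\lambda_t)+O(\Delta_t)=\rho-\kappa\mu_0(E_t)+O(d_t^{-2}+\Delta_t).$$
Consequently
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\sigma^2\frac{d'(E_t)}{d_t}+O(d_t^{-2}+\Delta_t),\qquad\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]=\sigma^2+O(d_t^{-1}+\Delta_t).\tag{8}$$
By Taylor expansion, $W(E_t+\xi_t)-W(E_t)$ has conditional mean
$$\mathcal GW(E_t)+O(d_t^{\eta-4}+\Delta_td_t^{\eta-2}).$$

Near the ends, $W'\le-ab^{\eta-2}$ on $[0,\bar z]$ and $W'\ge ab^{\eta-2}$ on $[B,B+\bar z]$. So the drift of $W$ at $E_t=0$ is at most $-ab^{\eta-2}$, and an overflow lowers $W$ by at least $ab^{\eta-2}\Omega_t$. Apply Lemma 3(a), absorb $d_t^{\eta-4}$ by taking $b$ large, and sum over $t$:
$$S\le CB^{\eta-3}+C\langle\Delta_td_t^{\eta-2}\rangle+o_T(1).\tag{9}$$
When $\Delta_t=0$, (7) and (9) prove the second claim.

*Step 3: tracking.* Now let $\eta=1/3$. Define $\Phi(\hat\lambda,e)=\|\nu\|$, where
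$$\nu=\big(\hat\lambda-\lambda(e),\ d(e)^{-4/3}\big)\in\mathbb R^2.$$
With primes denoting derivatives in $e$, Lemma 3(b) gives
$$|\Phi'|\le\|\nu'\|\le Cd^{-2},\qquad\Phi''\le\|\nu''\|+\|\nu'\|^2/\|\nu\|\le Cd^{-8/3}.$$

Let $E_t\ge1$, and change the arguments of $\Phi(\hat\lambda^i_t,E_t)$ one at a time. Updating $\hat\lambda^i$ never increases $\Phi$. If $|D^i_t|\ge d_t^{-4/3}$, an update that halves the distance lowers $\Phi$ by at least $|D^i_t|/4$. The mean change from the update is therefore at most
$$-a(D^i_t)^2+Cd_t^{-8/3}.$$

Next, updating the battery changes $\Phi$ by at most
$$\Phi'(\hat\lambda^i_{t+1},E_t)(\xi_t-\Omega_t)+Cd_t^{-8/3}.$$
We have $\hat\lambda^i_{t+1}=\hat\lambda^i_t$ except with probability $C\Delta_t$. By (8), the first term has mean at most
$$Cd_t^{-2}(d_t^{-1}+\Delta_t)+Cb^{-2}\,\mathbb E[\Omega_t\mid\mathcal F_{t-1}].$$

If $E_t=0$, both $\Delta_t^2$ and the change in $\Phi$ are at most $Cb^{-2}$. Sum over $i$ and $t$, and bound $Cd_t^{-2}\Delta_t$ by $\frac a2\Delta_t^2+Cd_t^{-4}$. This gives
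$$\langle\Delta_t^2\rangle\le C\langle d_t^{-8/3}\rangle+Cb^{-2}\langle\mathbb I(E_t=0)+\Omega_t\rangle+o_T(1)\le CS+o_T(1).\tag{10}$$

*Step 4: conclusion.* Since $\Delta_td_t^{-5/3}\le Cb^{-1/3}(\Delta_t^2+d_t^{-8/3})$, inequalities (9) and (10) imply
$$S\le CB^{-8/3}+Cb^{-1/3}S+o_T(1).$$
Fix $b$ with $Cb^{-1/3}\le1/2$. Then $S$ and $\langle\Delta_t^2\rangle$ are at most $CB^{-8/3}+o_T(1)$, and (7) completes the proof. ∎

## VII. A strategy for time-sharing rates

Here we use Lemma 2 with $\mu=0$. Both $\theta_+$ and $\theta_-$ have $m_t=0$, so the estimators can steer the battery for free by choosing between them. They must switch simultaneously, however, because a mixture of components of $\theta_+$ and $\theta_-$ may have a loss of constant order.

The scheduler therefore issues orders with deadlines. Most deadlines are long, which makes the orders cheap. Short deadlines are used only after rare, fast movements of the battery.

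### A. Description

Let $h_0$ be the power of two in $[B^2,2B^2)$, let $\bar j=\lfloor\frac14\log_2B\rfloor$, and set
$$h_j=2^{-j}h_0,\qquad z_j=\tfrac B{16}(2-2^{-j/4}),\qquad w_j=z_{j+1}-z_j .$$
Then $z_0=B/16$, $z_j<B/8$ and $\sum_jw_j\le B/16$.

Time is divided into frames of $B^5$ slots, and all agents restart in each frame. Apart from the exceptions below, the scheduler uses the threshold rule at $\lambda^*$ whenever it has energy.

**Opening.** The estimators use $\theta_-$ for $\lceil2B/(\rho-p_-)\rceil$ slots, and then $\theta_+$ for $\lceil B/(2(p_+-\rho))\rceil$ slots.

Number the remaining slots of the frame $t=1,2,\dots$. For each level $j=0,\dots,\bar j$, divide them into blocks of length $h_j$. Slot $t$ is *reserved* for level $j$ if $t/2^j$ is an odd integer. A level-$j$ block has $\ell_j=h_j/2^{j+1}\ge B$ slots reserved for that level.

**Estimators.** Each keeps two counters $\Pi$ and $\Sigma$, initially zero. It uses $\theta_+$ if $\Pi<\Sigma$ and $\theta_-$ otherwise, and adds $p_+-\rho$ or $p_--\rho$ to $\Pi$ accordingly.

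A received reading with $y^i<\lambda^*$ is called *marked*. If a marked reading of sign $\varsigma$ arrives in a slot reserved for level $j$, the estimator adds $\varsigma w_j$ to $\Sigma$ at the end of the current level-$j$ block.

**Issuing orders.** The scheduler keeps the signed total $\tilde\Sigma$ of the orders it has issued. It monitors
$$R=E-B/2+\Pi-\tilde\Sigma ,$$
where $E$ is the current battery level. After slot $t$ it examines the levels $j$ for which $h_j$ divides $t$, in decreasing order. If $|R|>z_j$, it issues a level-$j$ order with the sign $\varsigma$ of $R$, and immediately adds $\varsigma w_j$ to $\tilde\Sigma$.

**Delivering orders.** A level-$j$ order is sent during the next level-$j$ block. Number that block's reserved slots backward as $l=\ell_j,\dots,1$. Let $s_l=\min\{C_1/l,\lambda^*/2\}$, where $C_1$ is a large constant. In slot $l$, the scheduler also forwards $i=i^*$ if estimator $i$ has not yet received the order, $\varsigma^i$ is the sign of the order, and $\lambda^*-s_l<y^i<\lambda^*$.

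**Failure.** The frame *fails* as soon as one of the following occurs:

1. The opening ends with $|E-B/2|>z_0$.
2. $|R|$ exceeds $z_{\bar j+1}$.
3. A block ends before its order has reached every estimator.

The scheduler observes these events, and after a failure it is silent for the rest of the frame. Before a failure all estimators hold the same counters, so $R$ is well defined.

### B. Analysis

**Lemma 7.** *If $\rho$ is time-sharing, this strategy has average cost at most $J_\infty+CB^{-4}$. Moreover, $J^{\rm exp}(B)\le J_\infty+Ce^{-aB}$.*

*Proof.* Fix a frame with any initial battery level. Let $M$ be the martingale with bounded increments
$$Z_t-\rho-\mathbb I(y_t^{\max}>\lambda^*)+p(\theta_t,\lambda^*).$$
The variables $m_t$, $r_t$ and $\Omega_t$ are uniformly bounded, since $\theta_t$ takes finitely many values.

*Step 1: opening.* By Azuma's inequality, $M$ oscillates by at most $B/100$ during the opening, except with probability $Ce^{-aB}$. On that event the first phase fills the battery at some time, and ends with at least $B-B/100$ units. In the second phase, harvest minus consumption is within $B/100+1$ of $-B/2$, the total overflow is at most $B/100$, and the battery does not empty. The final level is thus within $3B/100+1\le z_0$ of $B/2$.

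*Step 2: before a failure.* The counter $\Sigma$ changes only at multiples of $h_{\bar j}\ge B^{7/4}$, and by at most $B/16$. The counter $\Pi$ catches up to within 1 in $O(B)$ slots. Hence $|\Pi-\Sigma|\le B/16+1$.

At most one order per level is pending, so $|\Sigma-\tilde\Sigma|\le B/16$. Since $|R|\le B/8$,
$$|E-B/2|\le B/4+1.$$
The battery therefore neither empties nor overflows. Also $m_t=0$, and $r_t$ arises only from marked readings. In each slot $R$ moves by the increment of $M$, less one if a marked reading is sent.

*Step 3: frequency of orders.* The level-$j$ test turns $|R|\le z_{j+1}$ into $|R|\le z_j$. So $|R|\le z_j$ after all tests at any multiple of $h_j$.

An order of level $j\ge1$ therefore requires $|R|$ to rise from at most $z_{j-1}$ to above $z_j$ within one block of level $j-1$. Orders cannot contribute to this rise, since they move $R$ toward zero without changing its sign. Marked readings contribute at most $CN2^{\bar j}\le w_{\bar j}/2$ in such a block. So $M$ must oscillate by at least $w_{j-1}/2$ in that block. This has probability at most
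$$C\exp(-aw_{j-1}^2/h_{j-1})\le C\exp(-a2^{j/2}).\tag{11}$$
The last bound holds trivially for $j=0$. With $j=\bar j+1$, the same argument bounds the probability of a failure of type 2 by $CB^5\exp(-aB^{1/8})$.

*Step 4: cost of an order.* By Lemma 1(c), a waiting estimator receives the order in slot $l$ with conditional probability at least $as_l$. Given that the order is issued, the probability that a given estimator is still waiting at slot $l$, with no failure so far, is at most
$$\prod_{l'>l}(1-as_{l'})\le C(l/\ell_j)^{10}$$
for $C_1$ large. While some estimator is waiting, $r_t\le Cs_l^2$. The expected cost of the order is thus at most
$$C\sum_{l\le\ell_j}(l/\ell_j)^{10}\,l^{-2}\le C/\ell_j.\tag{12}$$
Each order causes a failure of type 3 with probability at most $CB^{-10}$, and a frame has fewer than $B^5$ orders. Altogether, a frame fails with probability at most $CB^{-5}$.

*Step 5: total.* In (3), the opening contributes $O(B)/B^5$ per slot, and failures contribute $O(B^{-5})$. By (11) and (12), orders contribute at most
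$$\sum_j\frac{C e^{-a2^{j/2}}}{h_j\ell_j}\le\frac C{B^4}\sum_{j\ge0}8^je^{-a2^{j/2}}\le CB^{-4}.$$
This proves the first claim.

For the expanded class, use $\theta_-$ when $E_t<B/2$ and $\theta_+$ otherwise, with the threshold rule at $\lambda^*$. The battery has bounded steps and a drift of at least $a$ toward $B/2$. For a small constant $\zeta>0$, the process $\phi_t=e^{\zeta|E_t-B/2|}$ therefore has drift at most $-a\phi_t+C$. Hence $\langle\phi_t\rangle\le C+o_T(1)$, and
$$\langle\mathbb I(E_t=0)+\Omega_t\rangle\le Ce^{-aB}+o_T(1).$$
Empty batteries and overflows are the only sources of loss in (3). ∎

**Proof of Theorem 1.** Inequality (4) and Lemma 6 give the first two expansions in (i). Part (iii) follows from them, with $\eta=1/4$, and from Lemma 5. Part (iv) follows from Lemmas 2, 5 and 7. Lemma 5 allows $\mathcal C_{t-1}$-measurable estimates, which gives the last sentence of the theorem.

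It remains to treat constant estimates. For fixed $\theta$, Lemmas 2 and 3 and the case $\Delta_t=0$ of Lemma 6 apply with $\psi$ replaced by $L(\theta,\cdot)$ and $m_t=0$. The price $\lambda^*$ is replaced by the solution $\lambda_\theta$ of $p(\theta,\lambda_\theta)=\rho$. Uniformly for $\theta$ near $\mathbb M(\lambda^*)$, the best cost with estimate $\theta$ is therefore
$$\max_\lambda\big[L(\theta,\lambda)-(\lambda-c)\rho\big]+\frac{\pi^2\sigma^4}{2k(\theta,\lambda_\theta)B^2}+O(B^{\eta-3}).\tag{13}$$
The first term is at least $J_\infty$. For $\theta\in\mathbb M(\lambda^*)$ it equals $J_\infty$, and $\lambda_\theta=\lambda^*$. Thus
$$J^{\rm const}(B)\le J_\infty+\Gamma_0B^{-2}+O(B^{\eta-3}),$$
which proves (ii).

Conversely, Lemma 2 with $\mu=0$ shows that estimate $\theta$ costs at least $J_\infty+L(\theta,\lambda^*)-\psi(\lambda^*)$. So estimates within $B^{-3}$ of optimal approach $\mathbb M(\lambda^*)$ as $B\to\infty$. For them $k(\theta,\lambda_\theta)\le\kappa_0+o(1)$, and (13) gives the third expansion in (i). ∎

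## VIII. Illustrative examples

For the sources of [1] that satisfy Assumption 1, the center of symmetry minimizes $L$ at every price [1, Lemma 5]. Every rate is then regular with $\kappa_0=\kappa$. The following examples fall in the other cases.

**Example 1 (skewed sources).** Let the readings be independent scalar Gaussian mixtures with densities $f_i$, at least one of them not symmetric about its mean. Then part (iii) applies to all sufficiently small $\rho$ outside a countable set.

To see this, note that $\lambda^*\to\infty$ as $\rho\to0$. Since $L$ increases in $\lambda$ and $\psi$ is bounded, (14) below confines the minimizers for large $\lambda$ to a fixed ball. On that ball, $L(\cdot,\lambda)$ converges in $C^2$ to $\mathbb E\|X-\theta\|^2$. For large $\lambda$ the minimizer $\vartheta(\lambda)$ is thus unique and analytic, tends to $\mathbb EX$, and satisfies
$$\vartheta'=-(\nabla^2_\theta L)^{-1}\nabla_\theta p.$$
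By independence, $\nabla_\theta p=0$ exactly when $f_i(\theta^i+\sqrt\lambda)=f_i(\theta^i-\sqrt\lambda)$ for all $i$. If $\vartheta'$ vanished identically, analyticity would make every $f_i$ symmetric. So its zeros are isolated, and Proposition 1(ii) applies elsewhere.

**Example 2 (correlated Gaussian sources).** Let $X$ be centered Gaussian. Then $1-p(\theta,\lambda)$ is even, analytic and log-concave in $\theta$, and it vanishes at infinity. A nonzero critical point would make it constant on a segment, and hence on a line, which is impossible. So part (iii) applies at every regular rate with $0\notin\mathbb M(\lambda^*)$.

For two standard scalar readings with correlation $\varrho$, the identity $2\min(x^2,y^2)=x^2+y^2-|x+y||x-y|$ gives
$$L\big((s,-s),0\big)=L(0,0)+\Big(1-\frac2\pi\sqrt{\frac{1+\varrho}{1-\varrho}}\Big)s^2+O(s^4).$$
Suppose $\varrho>(\pi^2-4)/(\pi^2+4)\approx0.423$ and $c=0$. Then $0\notin\mathbb M(\lambda)$ for small $\lambda$, and $\lambda^*\to0$ as $\rho\to1$. So part (iii) or part (iv) applies to all but countably many rates near 1.

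**Example 3 (a bimodal source).** Take $N=1$, $c=0$, $\rho=1/6$, and $f=\frac23\mathcal N(0,s^2)+\frac13\mathcal N(1,s^2)$. As $s\to0$, uniformly in $\theta$ and in $\lambda\in[0.6,0.7]$,
$$L(\theta,\lambda)\to\tfrac23\min(\theta^2,\lambda)+\tfrac13\min((1-\theta)^2,\lambda).$$
The limit is minimized only at $0$ for $\lambda<2/3$, only at $1/3$ for $\lambda>2/3$, and at these two points for $\lambda=2/3$. Their transmission probabilities are $1/3$ and $0$.

For small $s$, therefore, $\lambda^*\in(0.6,0.7)$ and no minimizer has rate $1/6$. By Appendix A(1), $\rho$ is time-sharing. Getting within $\epsilon$ of $J_\infty$ takes a battery of size $O(\log(1/\epsilon))$ if its level is revealed, and $\Theta(\epsilon^{-1/4})$ if it is hidden.

## IX. Conclusions

At regular and time-sharing rates, the information expansion of [1] remains exact through order $B^{-2}$ without symmetry, unimodality or independence. The estimators may need the battery level, but the scheduler can convey it through readings near the threshold. In the two regimes of Theorem 1(iii) and (iv), the optimal price of doing so has order $B^{-8/3}$ and $B^{-4}$.

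We have not determined the constants in these two orders, or an exactly optimal strategy for fixed $B$. Rates that are neither regular nor time-sharing, and sources or harvests with memory, are not covered.

## Appendix A. Auxiliary results

1. *Danskin's theorem* [13]. If $L$ is $C^1$ and the minimum defining $\psi$ can locally be taken over a fixed compact set, the right and left derivatives of $\psi$ are the minimum and the maximum of $p(\cdot,\lambda)$ over $\mathbb M(\lambda)$. At $\lambda^*$, the rate $\rho$ lies between them.
2. *Azuma's maximal inequality.* A martingale with bounded increments oscillates by at least $x$ over $h$ steps with probability at most $Ce^{-ax^2/h}$.
3. *Prékopa's theorem* [14]. A convolution of log-concave functions is log-concave.
4. *Definable selection* [15]. The sets given by first-order formulas in polynomials and real analytic functions restricted to compact boxes form an o-minimal structure. In it, a definable family of nonempty sets has a definable selection, and a definable map on an interval is $C^2$ outside a finite set.

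## Appendix B. Proof of Lemma 1

The substitution $x=\theta+\sqrt\lambda\,u$ gives
$$L(\theta,\lambda)=\mathbb E\|X-\theta\|^2-\lambda^{1+n/2}\int\big(\max_i\|u^i\|^2-1\big)_+f(\theta+\sqrt\lambda\,u)\,du .$$
We may differentiate under the integral, so $L$ is smooth. For a Gaussian mixture the integral converges uniformly in a complex neighborhood of each real $(\theta,\sqrt\lambda)$ with $\lambda>0$. So $L$ is analytic.

*(a)* Let $v_i=\mathbb E\|X^i-\mathbb EX^i\|^2$. Let $\|\theta\|\to\infty$ and $\lambda'\to\lambda$ along a sequence on which each block $\theta^i$ either converges or diverges. If two blocks diverge, Fatou's lemma gives $L\to\infty$. If only block $i$ diverges, action $i$ is eventually optimal for each reading. In both cases
$$\liminf L(\theta,\lambda')\ge\lambda+\min_i\sum_{j\ne i}v_j.\tag{14}$$
The right side is the cost, at $\theta=\mathbb EX$, of always forwarding one fixed sensor. Since $f>0$, silence is strictly better with positive probability. So the right side strictly exceeds $L(\mathbb EX,\lambda)\ge\psi(\lambda)$. Compactness of $\Lambda$ gives (a), and shows that $\mathbb M(\lambda)$ is nonempty and compact.

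*(b) and (c)* Use polar coordinates for $x^i-\theta^i$. The decay of $f$ gives the following bound for $\theta\in\mathbb K$. If $y^i$ is confined to a subinterval of $[\frac12\min\Lambda,\infty)$ of length $s$, which may depend on the other readings, the event has probability at most $Cs$. This is the upper bound in (c).

Let $s\le\frac12\min\Lambda$. The event $\gamma\le s$ implies either $|y^i-\lambda|\le s$ for some $i$, or $|y^i-y^j|\le s$ and $y^i\ge\lambda-s$ for some $i\ne j$. This proves (b), since larger $s$ are trivial.

For the lower bound in (c), also require $y^j<\min\Lambda$ for all $j\ne i$. The resulting set has volume at least $a|I|$ and lies in a fixed compact set, on which $f\ge a$.

Since $\mathbb K$ and $\Lambda$ can be enlarged, (c) gives $k>0$ everywhere. Each $L(\theta,\cdot)$ is thus strictly concave, and so is their attained minimum $\psi$. ∎

## Appendix C. Proof of Proposition 1

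*(i)* Fix a compact interval $\Lambda\subset(0,\infty)$ and its cube $\mathbb K$. The condition $\theta\in\mathbb M(\lambda)$ says that $\theta\in\mathbb K$ and $L(\theta,\lambda)\le L(\theta',\lambda)$ for all $\theta'\in\mathbb K$. It is definable because $L$ is analytic. By Appendix A(4), there is a selection that is $C^2$ outside a finite subset of $\Lambda$. So only countably many prices $\lambda>0$ lack a local $C^2$ selection.

Suppose $\rho$ is neither regular nor time-sharing. Then $\lambda^*$ is one of these prices, and by Appendix A(1), $\rho$ is a one-sided derivative of $\psi$ there. This leaves countably many values of $\rho$.

*(ii)* Suppose $k(\theta,\lambda^*)=\kappa$ for some $\theta\in\mathbb M(\lambda^*)$. The nonnegative function $L-\psi$ vanishes at $(\theta,\lambda^*)$, so its Hessian there is positive semidefinite. Its $(\lambda,\lambda)$ entry is $\kappa-k=0$. The mixed entries $\nabla_\theta p(\theta,\lambda^*)$ must then vanish, contrary to the hypothesis. ∎

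## References

[1] M. M. Vasconcelos, M. Gagrani, A. Nayyar and U. Mitra, "Optimal scheduling strategy for networked estimation with energy harvesting," arXiv:1908.06070, 2019.

[2] B. Hajek, K. Mitzel and S. Yang, "Paging and registration in cellular networks: jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, 2008.

[3] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, 2011.

[4] A. Nayyar, T. Başar, D. Teneketzis and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, 2013.

[5] M. M. Vasconcelos and U. Mitra, "Observation-driven scheduling for remote estimation of two Gaussian sources," arXiv:1804.01709, 2018.

[6] M. M. Vasconcelos and U. Mitra, "Data-driven sensor scheduling for remote estimation in wireless networks," arXiv:1912.02411, 2019.

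[7] D. N. C. Tse, *Variable-Rate Lossy Compression and Its Effects on Communication Networks*, Ph.D. thesis, MIT, 1994.

[8] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," *IEEE/ACM Trans. Netw.*, 2013.

[9] F. B. Knight, "Brownian local times and taboo processes," *Trans. Amer. Math. Soc.*, 1969.

[10] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, 1968.

[11] R. Bansal and T. Başar, "Stochastic teams with nonclassical information revisited: when is an affine law optimal?" *IEEE Trans. Autom. Control*, 1987.

[12] P. Grover, S. Y. Park and A. Sahai, "Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample," *IEEE Trans. Autom. Control*, 2013.

[13] J. M. Danskin, *The Theory of Max-Min*, Springer, 1967.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 1973.

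[15] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 1996.
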